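\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\hGA}{\mathbf{\Gamma}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\RS}{\mathfrak R_\Sigma}
\newcommand{\RL}{\mathfrak R_\Lambda}

\title{\bf How Equidistant Must a Thermal Ladder Be?\\
Thresholds for Reachable Sets of Toy Models and\\ Controlled Markovian Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dirr, vom Ende and Schulte-Herbr\"uggen showed that permutations interleaved with thermal relaxation take the Gibbs state of an equidistant $n$-level ladder only to states that it majorises. We determine how much deviation from equidistance this bound tolerates as $n\to\infty$. We work in their model, which has two collective Lindblad operators that do not depend on the controls, and we measure energy gaps in units of the temperature.
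\begin{itemize}
\item[(i)] Let the gaps be $g+\chi(k-n/2)$, with $g>0$ fixed and $n\chi\to0$. Full unitary control reaches \emph{every} state up to vanishing trace-norm error if and only if $n^{4/3}\chi\to+\infty$. Permutation control always obeys the Gibbs bound asymptotically.
\item[(ii)] For general perturbations of size $\delta\to0$ of a fixed gap $g>0$, the bound survives full unitary control asymptotically if $\delta\ll n^{-2/3}$. If $\delta\gg n^{-2/3}$, some perturbation makes all states asymptotically reachable.
\item[(iii)] A single gap $W\le1$ in the middle of an otherwise flat spectrum lets permutations alone concentrate most of the population on $O(W^{-2})$ levels. The bound fails maximally for $W\gg n^{-1/2}$ and holds asymptotically for $W\ll n^{-1/2}$, under either type of control.
\end{itemize}
\end{abstract}

\section{INTRODUCTION}
A heat bath whose coupling can be switched is a resource for quantum control, since it changes the eigenvalues of a state and coherent controls do not. The states that can be prepared in this way form the reachable set of the bilinear control system $\Sigma$,
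\begin{equation}\label{eq:Sigma}
\dot\rho=-\mathrm i\Big[H_0+\sum\nolimits_j u_j(t)H_j,\rho\Big]-\gamma(t)\hGA(\rho)\,,\qquad \gamma(t)\in\{0,1\}\,,
\end{equation}
with piecewise constant controls and a dissipator $\hGA$ of {\sc gksl} form.

Building on \cite{BWS}, Dirr, vom Ende and Schulte-Herbr\"uggen \cite{DES} studied \eqref{eq:Sigma} for an $n$-level spin ladder through a \emph{toy model}, in which states are diagonal and the coherent controls are permutations. At temperature $T=0$ all states are approximately reachable \cite[Thm.~1]{DES}. At $T>0$ and for equidistant energy levels, everything the toy model reaches from the Gibbs state is majorised by it \cite[Thm.~3]{DES}. We call this the \emph{Gibbs bound}. It can fail for unequal gaps: in the three-level Example~3 of \cite{DES} the largest population rises from about $0.558$ to $0.573$.

Enclosures for other initial states, again with equidistant levels, were obtained in \cite{SED,thesis}. They were developed further in \cite{EMDS}, where the toy model is also analysed in detail for qutrits. The eigenvalue dynamics under full unitary control is treated in \cite{RBR,MEDS}. In particular, \cite{MEDS} gives algebraic criteria for stabilising and reaching pure states in a fixed dimension. To our knowledge, none of these works determines how badly the Gibbs bound can fail, or how small a perturbation can make it fail.

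Here we answer both questions for large $n$. A small anharmonicity, which has no asymptotic effect on the Gibbs state or on the Gibbs bound for the toy model, can make the quantum system asymptotically as controllable as at $T=0$. At high temperature, one small gap destroys the bound even in the toy model. Each construction comes with a matching lower bound on the size of the perturbation.

Both mechanisms have precedents. Relaxation into a squeezed dark state is familiar from reservoir engineering \cite{RSZ,KMC}, and driving can cool an oscillator below the temperature of a structured bath \cite{DH}. Amplifying a small thermal bias by permutations is the principle of heat-bath algorithmic cooling \cite{SMW}. There the memory is noiseless, whereas here all levels relax at once, and this competition produces the thresholds.

\section{Specification of the Models}\label{sec:model}
Let $n\geq2$, $T>0$ and $H_0=\diag(E_1,\dots,E_n)$ with $E_1\le\dots\le E_n$. For $1\le k<n$ put
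\[
g_k:=\frac{E_{k+1}-E_k}{T}\,,\qquad c_k:=k(n-k)\,,\qquad
a_k:=\sqrt{c_k\,p(g_k)}\,,\qquad b_k:=\sqrt{c_k\,(1-p(g_k))}\,,
\]
where $p(s):=1/(1+e^{-s})$, and let $a_0=b_0=a_n=b_n=0$. We call the $g_k$ the \emph{gaps}. The Gibbs vector $d$ in the standard simplex $\Delta^{n-1}$ is determined by $d_{k+1}=e^{-g_k}d_k$. The dissipator is that of \cite[Prop.~1]{DES}:
\begin{equation}\label{eq:Gamma}
\begin{gathered}
\hGA(\rho)=\sum_{\nu=1,2}\Big(\tfrac12\big(V_\nu^\dagger V_\nu\rho+\rho V_\nu^\dagger V_\nu\big)-V_\nu\rho V_\nu^\dagger\Big)\,,\\
V_1=\sum\nolimits_k a_ke_ke_{k+1}^T\,,\qquad V_2=\sum\nolimits_k b_ke_{k+1}e_k^T\,.
\end{gathered}
\end{equation}
On diagonal states, $e^{-t\hGA}$ acts as the Markov chain $e^{-tB_0}$ with rate $a_k^2$ from $k+1$ to $k$ and rate $b_k^2$ from $k$ to $k+1$. The toy model $\Lambda$ interleaves this chain with arbitrary permutations.

As in \cite{DES}, the unitary part of \eqref{eq:Sigma} is assumed to be controllable. Let $\RS$ be the closure of the set reachable from $\diag(d)$. By the Lie--Trotter formula, it is the smallest closed set that contains $\diag(d)$ and is invariant under all unitary conjugations and all $e^{-t\hGA}$, $t\ge0$. Likewise, let $\RL\subseteq\Delta^{n-1}$ be the closure of the set that $\Lambda$ reaches from $d$. We identify it with a set of diagonal states, so that $\RL\subseteq\RS$. Every diagonal state relaxes to $d$ \cite[Prop.~1]{DES}. Hence the elements of $\RS$ and $\RL$ can be approached from \emph{any} initial state of the respective model.

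Write $\lambda_1(\rho)\ge\lambda_2(\rho)\ge\dots$ for the eigenvalues of $\rho$, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms. We measure reachable sets by their \emph{excess} and \emph{deficit},
\[
\exc(\mathfrak R):=\max_{\rho\in\mathfrak R}\,\max_{k}\sum_{j\le k}\big(\lambda_j(\rho)-d_j\big)\in[0,1]\,,\qquad
\dfc(\RS):=\max_{\omega}\,\min_{\rho\in\RS}\|\rho-\omega\|_1\,,
\]
where $\omega$ runs over all $n\times n$ density matrices. The Gibbs bound says that the excess is zero. Approximate reachability of all states says that the deficit is zero.

\section{Main Results}
All limits refer to a sequence of spectra with $n\to\infty$. We begin with the anharmonic spin Hamiltonian $H_0/T=-gJ_z+\frac{\chi}{2}J_z^2$, where $J_z=\diag(\frac{n-1}2,\dots,-\frac{n-1}2)$. Its gaps are
\begin{equation}\label{eq:kerr}
g_k=g+\chi\,(k-n/2)\,.
\end{equation}

\begin{thm}\label{thm:kerr}
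Fix $g>0$ and let the gaps be given by \eqref{eq:kerr}, where $\chi=\chi_n$ satisfies $n\chi\to0$.
\begin{itemize}
\item[(i)] $\exc(\RL)\to0$.
\item[(ii)] $\dfc(\RS)\to0$ if and only if $n^{4/3}\chi\to+\infty$.
\item[(iii)] If $\limsup n^{4/3}\chi\le0$, then $\exc(\RS)\to0$.
\end{itemize}
\end{thm}

Thus for $n^{-4/3}\ll\chi\ll n^{-1}$ the quantum system comes close to every state, pure states included. The toy model, started from $d$, never produces a population above $1-e^{-g}+o(1)$, and $g$ may be as small as one likes. Next we consider perturbations of arbitrary shape.

\begin{thm}\label{thm:sup}
Fix $g>0$, let $\delta=\delta_n\to0$, and consider spectra with $\max_k|g_k-g|\le\delta$.
\begin{itemize}
\item[(i)] Every such sequence of spectra satisfies $\exc(\RL)\to0$.
\item[(ii)] If $n^{2/3}\delta\to0$, every such sequence satisfies $\exc(\RS)\to0$.
\item[(iii)] If $n^{2/3}\delta\to\infty$, some such sequence satisfies $\dfc(\RS)\to0$.
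\end{itemize}
\end{thm}

At high temperature the toy model itself becomes unstable.

\begin{thm}\label{thm:hot}
There is an absolute constant $C$ such that the following hold for all $n\ge2$.
\begin{itemize}
\item[(i)] Let $0\le g<W\le1$. Suppose that $g_m=W$ for $m=\lceil n/2\rceil$ and that all other gaps equal $g$. Then some $x\in\RL$ satisfies $x_k\le C/(Wk)^2$ for all $k$, and
\[
\exc(\RL)\ge1-C\,\frac{\sqrt{g+1/n}}{W}\,.
\]
\item[(ii)] For arbitrary gaps $g_k\geq0$, every $\rho\in\RS$ satisfies $\|\rho-I/n\|_1\le C\big(n\sum_kg_k^2\big)^{1/2}$.
\end{itemize}
\end{thm}

Take $g=0$ in (i). Since $\exc(\RL)\le\exc(\RS)\le\max_{\rho\in\RS}\|\rho-I/n\|_1$, both excesses tend to $0$ if $W\sqrt n\to0$ and to $1$ if $W\sqrt n\to\infty$. The latter case includes spectra with $W\to0$, whose Gibbs vectors satisfy $\max_k|nd_k-1|\to0$.

\section{Relation of the Quantum System to Markov Chains}
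We need one tool for producing reachable states and one for excluding them. Part (i) of the first is a special case of the reduction in \cite{RBR,MEDS}. Part (ii) is a quantitative form of the known idea of preparing a prescribed spectrum by dephasing a pure state, cf.~\cite[Sec.~1]{EMDS}.

\begin{lemma}\label{lem:avg}
For an orthonormal basis $(u_j)$ of $\mathbb C^n$ put
\[
J_{ij}:=\sum\nolimits_\nu|\langle u_i,V_\nu u_j\rangle|^2\,,\qquad
\ell_j:=\sum_{i\ne j}J_{ij}=\sum\nolimits_\nu\min_{z\in\mathbb C}\|(V_\nu-z)u_j\|^2\,.
\]
\begin{itemize}
\item[(i)] If $\sum_jx_ju_ju_j^\dagger\in\RS$, this remains true when $x$ evolves under the Markov chain with rate $J_{ij}$ from $j$ to $i\neq j$.
\item[(ii)] If some $\rho\in\RS$ has $\lambda_1(\rho)\ge1-\varepsilon$, then for all $t\ge0$
\[
\dfc(\RS)\le2\varepsilon+2e^{-t(n^2-1)/6}+2t\max\nolimits_j\ell_j\,.
\]
\end{itemize}
\end{lemma}

\begin{proof}
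Let $\bar\hGA$ be the average of $\Ad_U^{-1}\circ\,\hGA\circ\Ad_U$ over a finite group of unitaries. By the Lie--Trotter formula, $e^{-t\bar\hGA}$ leaves $\RS$ invariant. For (i), use the group of matrices $\sum_j\pm u_ju_j^\dagger$. If $\rho$ is diagonal in the basis $(u_j)$, then $\bar\hGA(\rho)$ is the diagonal part of $\hGA(\rho)$, which gives the stated rates.

For (ii), use the group of matrices that permute the $u_j$ and multiply them by fourth roots of unity. Then $\bar\hGA$ commutes with the action of this group. The matrices $u_iu_j^\dagger$, $i\ne j$, belong to distinct non-trivial characters of the diagonal subgroup and are permuted transitively. They are therefore eigenvectors of $\bar\hGA$ with a common eigenvalue. With $v_{\nu i}:=\langle u_i,V_\nu u_i\rangle$, this eigenvalue is
\[
\frac1{n(n-1)}\sum_\nu\sum_{i\ne j}\Big(\frac{\|V_\nu u_i\|^2+\|V_\nu u_j\|^2}2-v_{\nu i}\overline{v_{\nu j}}\Big)
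\ge\frac1n\sum_\nu\|V_\nu\|_2^2=\frac{n^2-1}6\,,
\]
where we used $\sum_iv_{\nu i}=\tr V_\nu=0$. On diagonal matrices, $-\bar\hGA$ generates a Markov chain with escape rates at most $\max_j\ell_j$.

Given $x\in\Delta^{n-1}$, let $\psi=\sum_j\sqrt{x_j}\,u_j$. The off-diagonal part of $\psi\psi^\dagger$ has trace norm at most $2$, so
\[
\Big\|e^{-t\bar\hGA}(\psi\psi^\dagger)-\sum\nolimits_jx_ju_ju_j^\dagger\Big\|_1\le2e^{-t(n^2-1)/6}+2t\max\nolimits_j\ell_j\,.
\]
A unitary conjugate of $\rho$ lies within $2\varepsilon$ of $\psi\psi^\dagger$, and $e^{-t\bar\hGA}$ contracts the trace norm. A final unitary conjugation gives the claim for every target with spectrum $x$.
\end{proof}

For an orthogonal projector $P$ with complement $Q=I-P$, define the \emph{gain} and the \emph{loss}
\[
G(P):=\sum\nolimits_\nu\|PV_\nu Q\|_2^2\,,\qquad L(P):=\sum\nolimits_\nu\|QV_\nu P\|_2^2\,.
\]
Note that $G+L=\sum_\nu\|[P,V_\nu]\|_2^2$. The second tool is an operator version of the tangent-cone argument in \cite[Thm.~3]{DES}.

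\begin{lemma}\label{lem:inv}
Let $0<r\le1$ and $K\le n$, and assume $d_{k+1}\ge rd_k$ for $k<K$. Let $z\in\Delta^{n-1}$ be proportional to $(1,r,\dots,r^{K-1},0,\dots,0)$. If $L(P)\ge rG(P)$ for all projectors of rank less than $K$, then every state in $\RS$ is majorised by $z$. For $\RL$ it suffices to assume this for diagonal projectors.
\end{lemma}

\begin{proof}
The set $\mathcal C$ of states majorised by $z$ is the convex hull of the unitary orbit of $\diag(z)$. It contains $\diag(d)$ because $z_k/d_k$ is non-increasing. It remains to show that $e^{-t\hGA}$ leaves $\mathcal C$ invariant. By Nagumo's theorem \cite{Blanchini}, this holds if $\tr(Y\hGA(\rho))\ge0$ whenever $Y$ is Hermitian and $\rho$ maximises $\tr(Y\,\cdot\,)$ on $\mathcal C$.

By linearity we may take $\rho$ on the orbit. By the equality case of Fan's trace inequality \cite[Thm.~1.2.1]{BL}, $Y$ and $\rho$ then have a common eigenbasis in which both spectra are non-increasing. So $Y$ is a multiple of $I$ plus a non-negative combination of the projectors $P_k$ onto the first $k$ basis vectors. We have $\tr\hGA(\rho)=0$. Since $P_k$ commutes with $\rho$,
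\begin{align*}
-\tr\big(P_k\hGA(\rho)\big)&=\sum\nolimits_\nu\Big(\tr(P_kV_\nu Q_k\rho V_\nu^\dagger)-\tr(Q_kV_\nu P_k\rho V_\nu^\dagger)\Big)\\
&\le z_{k+1}G(P_k)-z_kL(P_k)\le0\,.
\end{align*}
For $\RL$, apply the same argument to diagonal $Y$ and the permutation orbit of $z$.
\end{proof}

\begin{corollary}\label{cor:exc}
Let $\max_k|g_k-g|\to0$ for a fixed $g>0$, and put $\alpha:=e^{-g}$. Then $\exc(\RL)\to0$. Suppose in addition that, for each fixed $q$, one has $L(P)\ge(\alpha-o(1))G(P)$ uniformly over projectors of rank $q$. Then $\exc(\RS)\to0$.
\end{corollary}

\begin{proof}
For diagonal $P$, each $k$ with $P_{kk}\ne P_{k+1,k+1}$ contributes $(a_k^2,b_k^2)$ or $(b_k^2,a_k^2)$ to $(G,L)$. Hence $L\ge e^{-\max_kg_k}G$. In both cases Lemma~\ref{lem:inv} therefore applies to any fixed $r<\alpha$ and $K$ once $n$ is large, and it bounds the excess by $\|z-d\|_1$. Now $d$ converges in $\ell^1$ to $((1-\alpha)\alpha^{k-1})_{k\ge1}$, and so does $z$ as $r\to\alpha$ and $K\to\infty$.
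\end{proof}

This proves part (i) of Theorems~\ref{thm:kerr} and~\ref{thm:sup}.

\section{Proof of Main Results}

\subsection{Reaching All States at Non-Zero Temperature}
Both reachability statements follow from one construction.

\begin{proposition}\label{prop:reach}
Fix $g>0$ and let $\chi,\delta>0$ satisfy
\[
n^{4/3}\chi\to\infty\,,\qquad\delta\to0\,,\qquad n^2\chi^2/\delta\to0\,.
\]
Let $g_k-g$ be $\chi(k-n/2)$ truncated to the interval $[-\delta,\delta]$. Then $\dfc(\RS)\to0$.
\end{proposition}

The idea is to place the state where $a_kb_k$ is stationary in $k$. There, up to additive and multiplicative constants, $V_1$ and $V_2$ both act as the \emph{same} annihilation operator. The noise then looks like that of an oscillator at temperature zero.

\begin{lemma}\label{lem:osc}
Under the assumptions of Prop.~\ref{prop:reach}, put $w:=2/\sqrt\chi$ and fix $K\in\mathbb N$. For large $n$ there are numbers $z_1,z_2>0$ and orthonormal vectors $u_0,\dots,u_{K-1}$ such that, with $u_{-1}:=0$ and with errors measured in norm,
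\begin{equation}\label{eq:osc}
w\Big(\frac{V_1}{z_1}-I\Big)u_j=\sqrt{2j}\,u_{j-1}+o(1)\,,\qquad
w\Big(\frac{V_2}{z_2}-I\Big)u_j=-\sqrt{2j}\,u_{j-1}+o(1)\,.
\end{equation}
\end{lemma}

\begin{proof}
The assumptions give $n\chi\to0$, $w\to\infty$ and $w^3/n^2\to0$. Extend $c_k,g_k,a_k,b_k$ to functions $c(t),\tilde g(t),a(t),b(t)$ of $t\in[0,n]$ by their defining formulae. Put
\[
\tau:=\tanh(g/2)\,,\qquad t_0:=\frac n2-\frac{\tau\chi n^2}{16}\,,\qquad z_1:=a(t_0)\,,\qquad z_2:=b(t_0)\,,
\]
and write $t=t_0+wy$. Note that $t_0=n/2+o(n)$ and $w=o(\chi n^2)$.

For bounded $y$ we have $|\chi(t-n/2)|=O(n^2\chi^2)=o(\delta)$, so the truncation is inactive. Moreover $(\log c)'(t)=(n-2t)/c(t)=\tau\chi/2+o(\chi)$. At $s=g$, the logarithmic derivatives of $p$ and $1-p$ are $(1-\tau)/2$ and $-(1+\tau)/2$. Therefore
\begin{align*}
(\log a)'(t)&=\tfrac14\tau\chi+\tfrac14(1-\tau)\chi+o(\chi)=w^{-2}(1+o(1))\,,\\
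(\log b)'(t)&=\tfrac14\tau\chi-\tfrac14(1+\tau)\chi+o(\chi)=-w^{-2}(1+o(1))\,.
\end{align*}
It follows that, locally uniformly in $y$,
\begin{equation}\label{eq:ab}
w\big(a(t)/z_1-1\big)\to y\,,\qquad w\big(b(t)/z_2-1\big)\to-y\,.
\end{equation}
On all of $[0,n]$ the left-hand sides are $O(1+y^2)$. Indeed, $c(t)/c(t_0)$ is bounded, $|\tilde g(t)-\tilde g(t_0)|\le4|y|/w$, and
\[
\Big|\sqrt{c(t)/c(t_0)}-1\Big|\le\frac{|(n-2t_0)wy-w^2y^2|}{c(t_0)}=O\Big(\frac{|y|+y^2}{w}\Big)\,.
\]

Let $h_j$ be the normalised Hermite functions, which satisfy $yh_j+h_j'=\sqrt{2j}\,h_{j-1}$. With $y_k:=(k-t_0)/w$ put $\tilde u_j:=w^{-1/2}\sum_{k=1}^nh_j(y_k)e_k$. Since $a(n)=b(0)=0$, we have for all $1\le k\le n$
\[
(V_1\tilde u_j)_k=w^{-1/2}a(k)\,h_j(y_k+1/w)\,,\qquad(V_2\tilde u_j)_k=w^{-1/2}b(k-1)\,h_j(y_k-1/w)\,.
\]
So the error in the first relation of \eqref{eq:osc}, written for the $\tilde u_j$, has entries $w^{-1/2}F(y_k)$, where
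\[
F(y)=w\big(a(t)/z_1-1\big)h_j(y+1/w)+w\big(h_j(y+1/w)-h_j(y)\big)-yh_j(y)-h_j'(y)\,.
\]
By \eqref{eq:ab}, $F\to0$ locally uniformly, and by the global bound $F(y)=O(e^{-y^2/4})$ uniformly in $n$. Hence $w^{-1}\sum_kF(y_k)^2\to0$. The second relation follows in the same way.

Finally, $\langle\tilde u_i,\tilde u_j\rangle\to\delta_{ij}$ by convergence of Riemann sums. Gram--Schmidt orthonormalisation gives $u_j=\tilde u_j+\sum_{i\le j}o(1)\tilde u_i$. This preserves \eqref{eq:osc}, because both operators map each $\tilde u_i$ to a vector of bounded norm.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:reach}]
\emph{Step 1: from the Gibbs state to a nearly pure state.}
Complete the vectors of Lemma~\ref{lem:osc} to an orthonormal basis $u_0,\dots,u_{n-1}$. Let $M$ be the generator of the chain in Lemma~\ref{lem:avg}(i), divided by $2(z_1^2+z_2^2)/w^2$. Let $M_0$ generate the chain that jumps from $j$ to $j-1$ at rate $j$. By \eqref{eq:osc}, the first $K$ columns of $M-M_0$ tend to zero in $\ell^1$.

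If a probability vector $x$ is supported on $\{0,\dots,K-1\}$, then so is $e^{tM_0}x$. Hence for fixed $s$
\[
\|e^{sM}x-e^{sM_0}x\|_1\le\int_0^s\|(M-M_0)e^{tM_0}x\|_1\,\mathrm dt\to0\,,
\]
uniformly in such $x$. The mean of $e^{sM_0}x$ is at most $Ke^{-s}$, so its weight at $0$ is at least $1-Ke^{-s}$. Starting from $\sum_jd_{j+1}u_ju_j^\dagger\in\RS$, we obtain
\[
\liminf_{n\to\infty}\,\max_{\rho\in\RS}\lambda_1(\rho)\ge(1-e^{-gK})(1-Ke^{-s})\,.
\]
Letting $s\to\infty$ and then $K\to\infty$ shows that the maximum tends to $1$.

\emph{Step 2: from a nearly pure state to every state.}
Partition $\{1,\dots,n\}$ into intervals $B$ with $\lfloor\sqrt n\rfloor\le|B|\le2\lfloor\sqrt n\rfloor$. The vectors $u=|B|^{-1/2}\sum_{k\in B}\zeta^ke_k$ with $\zeta^{|B|}=1$ form an orthonormal basis. Since $\delta\to0$ and $\sqrt{s(1-s)}$ is uniformly continuous on $[0,1]$, the numbers $a_k$ and $b_k$ vary by $o(n)$ on each $B$, uniformly in $B$.

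For any $k\in B$ we thus have $\|V_1u-\zeta a_ku\|=o(n)$ and $\|V_2u-\zeta^{-1}b_ku\|=o(n)$. Here the two ends of $B$ contribute only $O(n|B|^{-1/2})$. So $\max_j\ell_j=o(n^2)$ in this basis. Choose $t=t_n$ with $tn^2\to\infty$ and $t\max_j\ell_j\to0$, and apply Lemma~\ref{lem:avg}(ii).
\end{proof}

\begin{proof}[Proof of sufficiency in Thm.~\ref{thm:kerr}(ii), and of Thm.~\ref{thm:sup}(iii)]
For the former, apply Prop.~\ref{prop:reach} with $\delta=n\chi$, so that nothing is truncated. For the latter, take $\chi=n^{-4/3}(n^{2/3}\delta)^{1/4}$, which gives $n^2\chi^2/\delta=(n^{2/3}\delta)^{-1/2}\to0$.
\end{proof}

\subsection{Lower Bounds on the Perturbation}
We now show that every subspace of fixed dimension exchanges population with its complement at a total rate of order at least $n^{2/3}$. A perturbation must compete with this rate to have any effect. In this subsection $\alpha=e^{-g}$, and $C$ denotes constants that depend only on $g$ and on the rank $q$. An index $k$ is called \emph{central} if $|k-n/2|<n/10$.

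We use the following elementary fact twice:
\begin{equation}\label{eq:count}
\begin{gathered}
\text{if $f''\le-1/C$ on $[0,n]$, then any interval of length $h$}\\
\text{contains $f(k)$ for only $O(1+\sqrt h)$ integers $k$.}
\end{gathered}
\end{equation}
Indeed, the preimage consists of at most two intervals, and on an interval of length $l$ the function $f$ varies by at least $l^2/(8C)$.

\begin{lemma}\label{lem:loc}
Assume \eqref{eq:kerr} with $g>0$ fixed and $n\chi\to0$, where $\chi=0$ is allowed. Let $P=P_n$ be projectors of fixed rank $q\geq1$, and put $\eta:=1+\|[P,V_1]\|_2$. Then for large $n$:
\begin{itemize}
\item[(a)] $P_{kk}\le C\eta/n$ for all central $k$;
\item[(b)] $\eta\ge n^{1/3}/C$, and consequently $G(P)+L(P)\ge\eta^2/2\geq n^{2/3}/C$;
\item[(c)] if $\eta=o(\sqrt n)$, the sum of $P_{kk}$ over all non-central $k$ tends to zero.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the diagonal of $P$ is spread out.}
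Put $\mu_k:=(n\min\{k,n+1-k\})^{-1/2}$. The $(j,j+1)$ entry of $[P,V_1]$ is $a_j(P_{jj}-P_{j+1,j+1})$, and this commutator has rank at most $2q$. Hence
\[
\sum\nolimits_ja_j|P_{jj}-P_{j+1,j+1}|\le\|[P,V_1]\|_1\le\sqrt{2q}\,\eta\,.
\]
Some central $k'$ has $P_{k'k'}\le C/n$. Every link $(j,j+1)$ between $k$ and $k'$ has $a_j\ge1/(C\mu_k)$. Therefore
\begin{equation}\label{eq:spread}
P_{kk}\le C\eta\mu_k\qquad\text{for all }k\,,
\end{equation}
which contains (a).

\emph{Step 2: the range of $P$ has a localised basis.}
For Hermitian $X,H$ one has $\|[X,|H|]\|_2\le\|[X,H]\|_2$, as is seen entrywise in an eigenbasis of $H$ (cf.~\cite{AY}). Apply this to $X=P\oplus P$ and $H=\left(\begin{smallmatrix}0&V_1\\V_1^\dagger&0\end{smallmatrix}\right)$. For $S:=(V_1V_1^\dagger)^{1/2}=\diag(a_1,\dots,a_n)$ it gives $\|[P,S]\|_2\le\sqrt2\,\eta$.

The range of $P$ has an orthonormal basis of eigenvectors of $PSP$. If $u$ is one of them, with eigenvalue $\lambda$, then $\|(S-\lambda)u\|=\|QSu\|\le\sqrt2\,\eta$. So for $R\ge1$ the weights $|u_k|^2$ sum to at most $2/R^2$ outside the set
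\[
A:=\{k:|a_k-\lambda|\le R\eta\}\,.
\]

\emph{Step 3: the set $A$ is small.}
Extend $a_k$ to a function $a(t)$ as before. As $n\chi\to0$, we have uniformly on $[0,n]$
\[
(a^2)'(t)=p(g)(n-2t)+o(n)\,,\qquad(a^2)''(t)=-2p(g)+o(1)\,.
\]
On $A$ the values $a_k^2$ lie in an interval of length $2nR\eta$. By \eqref{eq:count}, $|A|\le C\sqrt{nR\eta}$. So the sum of $\mu_k$ over central $k\in A$ is at most $C\sqrt{R\eta/n}$.

On each of the two non-central ranges, $a_k$ is monotone and $|a_{k+1}^2-a_k^2|\ge n/C$. Since $a_k+a_{k+1}\le C/\mu_k$, this gives $\mu_k\le C|a_{k+1}-a_k|/n$. The set $A$ meets each range in an interval. Telescoping, and bounding the last term by $n^{-1/2}$, we find that the sum of $\mu_k$ over non-central $k\in A$ is at most $C(R\eta/n+n^{-1/2})$.

\emph{Step 4: conclusion.}
Combine these estimates with $|u_k|^2\le P_{kk}$ and \eqref{eq:spread}. For $R=2$ they give
\[
\tfrac12\le C\eta\big(\sqrt{\eta/n}+\eta/n+n^{-1/2}\big)\,,
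\]
so $\eta\ge n^{1/3}/C$. The rest of (b) follows from $G+L\ge(\eta-1)^2$. The non-central weight of $u$ is at most $2/R^2+C\eta(R\eta/n+n^{-1/2})$. Summing over the $q$ basis vectors, and letting first $n$ and then $R$ tend to infinity, proves (c).
\end{proof}

To compare gain and loss, let $G_\nu$ and $L_\nu$ be the contributions of $V_\nu$. Then $G_\nu-L_\nu=\tr(P[V_\nu,V_\nu^\dagger])$. Since $\alpha\le1$,
\begin{equation}\label{eq:balance}
\alpha G-L\le\alpha(G_1-L_1)+(G_2-L_2)=\sum_{k=1}^nP_{kk}(f_k-f_{k-1})\,,\qquad f_k:=\alpha a_k^2-b_k^2\,.
\end{equation}
Here $f_k=c_k\big((1+\alpha)p(g_k)-1\big)$. The function $(1+\alpha)p-1$ vanishes at $g$ and has derivative $\alpha/(1+\alpha)$ there. For the gaps \eqref{eq:kerr} with $n\chi\to0$, differentiation therefore yields, uniformly in $k$,
\begin{equation}\label{eq:df}
f_k-f_{k-1}=\frac{\alpha\chi}{1+\alpha}\Big(\frac{n^2}4-3\big(k-\tfrac n2\big)^2+o(n^2)\Big)\,.
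\end{equation}

\begin{proof}[Proof of Thm.~\ref{thm:kerr}(iii)]
By Cor.~\ref{cor:exc} it suffices to show that $\alpha G-L\le o(1)(G+L)$, uniformly over projectors of each fixed rank. Suppose instead that $\alpha G-L\ge\varepsilon(G+L)$ along a subsequence, for some $\varepsilon>0$ and some projectors of rank $q$.

Then \eqref{eq:balance}, \eqref{eq:df} and Lemma~\ref{lem:loc}(b) give
\[
\varepsilon n^{2/3}/C\le\varepsilon\eta^2\le C|\chi|n^2=o(n)\,.
\]
So $n^{4/3}|\chi|$ is bounded away from zero, and the hypothesis forces $\chi<0$ for large $n$. Moreover Lemma~\ref{lem:loc}(c) applies. For central $k$ the bracket in \eqref{eq:df} is eventually at least $n^2/5$. Hence the right-hand side of \eqref{eq:balance} is eventually negative, a contradiction.
\end{proof}

\begin{proof}[Proof of necessity in Thm.~\ref{thm:kerr}(ii)]
If $n^{4/3}\chi$ does not tend to $+\infty$, pass to a subsequence on which either $\chi\le0$ or $0\le\chi=O(n^{-4/3})$. It suffices to show that $\max_{\rho\in\RS}\lambda_1(\rho)$ stays away from $1$ along it. In the first case this follows from part (iii).

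In the second case, by Lemma~\ref{lem:inv} with $K=2$, it suffices to bound $L/G$ away from zero on projectors of rank one. Suppose instead that $L=o(G)$ for projectors $P=uu^\dagger$ along a further subsequence. By \eqref{eq:balance} and \eqref{eq:df},
\[
G=O(n^{2/3})\,,\qquad L=o(n^{2/3})\,,\qquad\eta=O(n^{1/3})\,.
\]
With $v_\nu:=\langle u,V_\nu u\rangle$ we have $L=\sum_\nu\|(V_\nu-v_\nu)u\|^2$. Since both $V_\nu$ have operator norm at most $n/2$,
\[
\|(V_1V_2-v_1v_2)u\|\le n\sqrt L=o(n^{4/3})\,.
\]
The matrix $V_1V_2$ is diagonal with entries $a_kb_k=c_k/(2\cosh(g_k/2))$. As a function of $k$, this expression has second derivative $-1/\cosh(g/2)+o(1)$. By Chebyshev's inequality and \eqref{eq:count}, $u$ has weight at least $3/4$ on a set of $o(n^{2/3})$ indices. But by Lemma~\ref{lem:loc}(a) and (c), each central index has weight $O(n^{-2/3})$, and the non-central indices have total weight $o(1)$. This is a contradiction.
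\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:sup}(ii)]
Let $V_\nu^0$, $G^0$, $L^0$ refer to the spectrum with all gaps equal to $g$, and let $P$ have fixed rank $q$. For this spectrum $f_k=0$, so \eqref{eq:balance} gives $L^0\ge\alpha G^0$. Together with Lemma~\ref{lem:loc}(b), this implies $L^0\ge n^{2/3}/C$.

The operator norm of $V_\nu-V_\nu^0$ is at most $Cn\delta$. Hence $|\sqrt G-\sqrt{G^0}|$ and $|\sqrt L-\sqrt{L^0}|$ are at most $Cn\delta=o(n^{1/3})=o(\sqrt{L^0})$. It follows that $L\ge(1-o(1))L^0$ and $G\le(\alpha^{-1}+o(1))L^0$, uniformly in $P$. Now apply Cor.~\ref{cor:exc}.
\end{proof}

\begin{remark}\label{rem:secular}
The collective form of the operators in \eqref{eq:Gamma} is essential for Prop.~\ref{prop:reach}. Replace them by the $2(n-1)$ operators $a_ke_ke_{k+1}^T$ and $b_ke_{k+1}e_k^T$, as for a bath that resolves each transition. The toy model is unchanged. The new operators come in pairs that are adjoint up to a factor, so $L\ge e^{-\max_kg_k}G$ for \emph{all} projectors. The proofs of Lemma~\ref{lem:inv} and Cor.~\ref{cor:exc} then give $\exc(\RS)\to0$. Thus, of two quantum systems with the same toy model, one may asymptotically obey the Gibbs bound while the other asymptotically reaches every state.
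\end{remark}

\subsection{Reachability Results at High Temperature}
From now on $C$ denotes absolute constants. The idea for Thm.~\ref{thm:hot}(i) is to place any two populations across the exceptional gap, while all other neighbours on the ladder carry populations of similar rank.

\begin{lemma}\label{lem:arr}
Let $1\le i<j\le n$ and $m=\lceil n/2\rceil$. The labels $1,\dots,n$ can be placed on the levels $1,\dots,n$ so that levels $m$ and $m+1$ carry $i$ and $j$, respectively, and the labels on every other pair of adjacent levels differ by at most $8$.
\end{lemma}

\begin{proof}
Group the labels into consecutive pairs, the last group being a triple if $n$ is odd. Form a class by choosing one label from each group, including $j$ and avoiding $i$. It has $n-m$ elements, and its complement has $m$. In both classes, successive labels differ by at most $4$.

A finite ordered set can be traversed from any starting point in steps of at most two places. To do so, descend in steps of two, return through the skipped elements, and continue upwards beyond the starting point. Traverse the class of $i$ in this way along the levels $m,m-1,\dots,1$, and the class of $j$ along the levels $m+1,\dots,n$.
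\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:hot}(i)]
Let $x$ minimise $\Phi(x):=\sum_kk^2x_k$ on the compact set $\RL$. Since $\RL$ is permutation invariant, $x$ is non-increasing. Put $\tau:=\tanh(g/2)$. Then
\begin{equation}\label{eq:mean}
\tau\sum\nolimits_kkx_k\le\tau\sqrt{\Phi(d)}\le1\,.
\end{equation}
This is trivial for $g=0$. For $g>0$, the vector $d$ is stochastically dominated by the geometric law with ratio $e^{-g}$, whose second moment is $(1+e^{-g})/(1-e^{-g})^2\le\tau^{-2}$.

Fix $i<j$ and let $\pi$ arrange the entries of $x$ as in Lemma~\ref{lem:arr}. By minimality, the derivative of $\Phi(\pi^{-1}e^{-tB_0}\pi x)$ at $t=0$ is non-negative. A link $(s,s+1)$ with $s\ne m$ that carries the labels $k,l$ contributes
\[
(k^2-l^2)(a_s^2x_l-b_s^2x_k)=\frac{c_s}2(l^2-k^2)(x_k-x_l)+\frac{c_s\tau}2(k^2-l^2)(x_k+x_l)\,.
\]
Here $c_s\le c_m$ and $|k-l|\le8$, and each label lies on at most two links. Expanding $x_k-x_l$ into consecutive differences shows that the first terms sum to at most $Cc_m\sum_{k<n}k(x_k-x_{k+1})\le Cc_m$. The second terms sum to at most $Cc_m$ by \eqref{eq:mean}. The link $(m,m+1)$ contributes $-a_m^2(j^2-i^2)(x_j-e^{-W}x_i)$, and $a_m^2\ge c_m/2$. Therefore
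\begin{equation}\label{eq:pair}
(j^2-i^2)(x_j-e^{-W}x_i)\le C\qquad\text{for all }i\le j\,.
\end{equation}

Fix $k$ with $x_k>0$. The non-empty sets among
\[
\{l\le k:\ e^{sW/2}x_k\le x_l<e^{(s+1)W/2}x_k\}\,,\qquad s=0,1,2,\dots,
\]
are intervals $\{i,\dots,j\}$ that partition $\{1,\dots,k\}$. On the interval with index $s$,
\[
x_j-e^{-W}x_i\ge(1-e^{-W/2})e^{sW/2}x_k\ge\tfrac W4\,e^{sW/2}x_k\,,\qquad i\le\frac1{x_i}\le\frac{e^{-sW/2}}{x_k}\,.
\]
So \eqref{eq:pair} gives $j^2-(i-1)^2\le Ce^{-sW/2}/(Wx_k)$. Summing over $s$ yields $k^2\le C/(W^2x_k)$, which is the first claim.

For the second, put $h:=g+1/n$. We may assume $\sqrt h<W$, as otherwise the claim is trivial. Then $K:=\lceil1/(W\sqrt h)\rceil\le n$. The first $K$ entries of $x$ sum to at least $1-C/(W^2K)\ge1-C\sqrt h/W$. Since $d_1\sum_{k=0}^{m-1}e^{-gk}\le1$, we have $d_1\le Ch$. So the first $K$ entries of $d$ sum to at most $C\sqrt h/W$.
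\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:hot}(ii)]
Put $\Omega^2:=\sum_kg_k^2$. We may assume that $n\Omega^2$ is below a small absolute constant, since otherwise the claim is trivial. For a state $\rho$ let $X:=\rho-I/n$ and $D:=\sum_\nu\|[V_\nu,\rho]\|_2^2$. Write $\varphi_k:=\|\rho e_k\|$ and $\xi_k:=\|Xe_k\|$, so that $\varphi_k\le\xi_k+1/n$. Along $\dot\rho=-\hGA(\rho)$,
\begin{equation}\label{eq:purity}
\frac{\mathrm d}{\mathrm dt}\|X\|_2^2=-D+\sum_\nu\tr\big(\rho^2[V_\nu,V_\nu^\dagger]\big)=-D+\sum_kc_k\tanh(g_k/2)\,(\varphi_k^2-\varphi_{k+1}^2)\,.
\end{equation}

\emph{Step 1: a pointwise bound.}
Let $Y$ be Hermitian, $y_k:=\|Ye_k\|$ and $Z:=[Y,V_1]$. The $(k,k+1)$ entry of the identity $[Y^2,V_1]=YZ+ZY$ gives
\[
a_k|y_k^2-y_{k+1}^2|\le y_k\|Ze_{k+1}\|+y_{k+1}\|Z^\dagger e_k\|\,.
\]
Hence $\sum_ka_k^2(y_k-y_{k+1})^2\le2\|Z\|_2^2$. Taking $Y=\rho$ and $Y=X$, and using $a_k^2\ge c_k/2$, we obtain
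\begin{equation}\label{eq:dir}
\sum\nolimits_kc_k(\varphi_k-\varphi_{k+1})^2\le4D\,,\qquad\sum\nolimits_kc_k(\xi_k-\xi_{k+1})^2\le4D\,.
\end{equation}
Some $k'\in[n/4,3n/4]$ has $\xi_{k'}^2\le C\|X\|_2^2/n$. Every link $(j,j+1)$ between $k'$ and $k$, or between $k'$ and $k+1$, has $c_j\ge c_k/4$. By \eqref{eq:dir} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:point}
c_k(\xi_k^2+\xi_{k+1}^2)\le Cn\big(D+\|X\|_2^2\big)\,.
\end{equation}

\emph{Step 2: a Poincar\'e inequality.}
Let $\sigma_+=\sum_k\sqrt{c_k}\,e_ke_{k+1}^T=J_x+\mathrm iJ_y$. On traceless matrices, $\operatorname{ad}_{J_x}^2+\operatorname{ad}_{J_y}^2$ has the eigenvalues $l(l+1)-\mu^2\ge1$, where $1\le l<n$ and $|\mu|\le l$. As $X$ is Hermitian and traceless,
\[
\|[\sigma_+,X]\|_2^2=\|[J_x,X]\|_2^2+\|[J_y,X]\|_2^2\ge\|X\|_2^2\,.
\]
The matrix $F:=V_1-\sigma_+/\sqrt2$ has only superdiagonal entries, and they have modulus at most $\sqrt{c_k}\,g_k$. So $\|[F,X]\|_2^2\le2\sum_kg_k^2c_k(\xi_k^2+\xi_{k+1}^2)$. With \eqref{eq:point} this gives $\|X\|_2^2\le4D+Cn\Omega^2(D+\|X\|_2^2)$. Since $n\Omega^2$ is small, $\|X\|_2^2\le CD$.

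\emph{Step 3: conclusion.}
By \eqref{eq:dir}, \eqref{eq:point} and Step 2, the last sum in \eqref{eq:purity} is at most
\[
\Omega\sqrt D\,\max\nolimits_k\sqrt{c_k}\,(\varphi_k+\varphi_{k+1})\le C\Omega\sqrt D\,\big(1+\sqrt{nD}\big)\le\tfrac12D+C\Omega^2\,.
\]
Hence $\frac{\mathrm d}{\mathrm dt}\|X\|_2^2\le-\|X\|_2^2/C_0+C_0\Omega^2$ for an absolute constant $C_0$. The set of states with $\|X\|_2\le C_0\Omega$ is therefore invariant under $e^{-t\hGA}$, and clearly also under unitary conjugation. It contains the Gibbs state, because that state is stationary. So it contains $\RS$, and $\|X\|_1\le\sqrt n\,\|X\|_2$ completes the proof.
\end{proof}

\section{CONCLUSIONS}
For the thermal ladder of \cite{DES} and large $n$, we have located the scales at which the Gibbs bound breaks down. Around a fixed gap $g>0$, the toy model tolerates every uniformly vanishing perturbation. The quantum system tolerates all gap perturbations of size $o(n^{-2/3})$, and this exponent is optimal. For a quadratic anharmonicity with $n\chi\to0$, all states become asymptotically reachable precisely when $n^{4/3}\chi\to+\infty$. For a single central gap in a flat spectrum, both models have the threshold $n^{-1/2}$.

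The reachability of all states relies on the collective, control-independent dissipator \eqref{eq:Gamma}, see Remark~\ref{rem:secular}. Theorem~\ref{thm:hot}(i) uses only the classical transition rates. We have not determined the rates of convergence in Theorems~\ref{thm:kerr} and~\ref{thm:sup}. Nor have we found the limiting reachable set when $n^{4/3}\chi$ tends to a positive constant; in that regime our proof shows only that the reachable set stays away from the pure states.

\end{document}
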